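# New Factor, New Shock, or Nonlinear Response? Sharp Thresholds for High-Dimensional Factor Models with Structural Instabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rise in the number of linear factors may reflect a new source of variation or only a nonlinear response to an old one. This paper determines when the two can be distinguished. We let $N$ series depend on $r$ latent factors through unknown functions of Hölder smoothness $\beta\ge1$, which switch among at most $K$ regimes in arbitrary order. The errors satisfy only an operator-norm bound. This bound, and bounds on $r$, $K$ and the Hölder norm, are taken as known. Measuring the strength of the factors by the volume they fill, we show that the smallest strength at which $r$ can be recovered from $T$ periods has exact order

$$K\{N^{-1/2}+T^{-1/2}+(K/T)^{\beta/(r-1)}\}.$$

For fixed $K$ and $\beta\ge(r-1)/2$, this is the threshold of the linear model. A convex program of polynomial size attains it, up to a logarithmic factor in the last term. For $K\ge2$ we also obtain the optimal rate for dating one new factor. New shocks are much harder to find. With Lipschitz responses to $q\ge2$ bounded shocks, memory fading at rate $\rho$, and a sufficiently large cross-section, the threshold for recovering $q$ is $\exp\{-(1+o(1))\sqrt{2\log(1/\rho)\log T/(q-1)}\}$.

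JEL Classification: C14, C33, C38, C52

Keywords: Intrinsic Dimension, Model Selection, Nonlinear Factor Model, Number of Shocks, Regime Switching, Structural Break, Weak Factors

## 1 Introduction

Economists often read a change in the number of factors as a change in the forces that drive an economy. Cheng, Liao, and Schorfheide (2016, henceforth CLS) developed a consistent estimator of the numbers of factors before and after an unknown break date. In U.S. data they found one factor before the Great Recession and two or three afterwards. Stock and Watson (2012) had instead attributed the recession to unusually large movements in the old factors. Did a new factor appear? If so, when? And was it driven by a new shock?

A linear model cannot settle these questions. Suppose that the common component is, at every date,

$$\chi_t=\lambda F_t+\gamma\max(F_t-1,0), \tag{1.1}$$

where $F_t$ is scalar and the loading vectors $\lambda$ and $\gamma$ are linearly independent. The kink could represent a borrowing constraint. Let $F_t$ be uniform on $[-1,1]$ until date $T_0$ and uniform on $[-2,2]$ afterwards. There is one linear factor before $T_0$ and there are two after it, although only volatility has changed. Unmodeled regime switches inflate the count in the same way.

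This paper characterizes what can be learned when both nonlinearity and regime switching are allowed. We define the number of factors as the dimension of the surfaces on which the common component lies. It equals one throughout (1.1). We maintain known bounds on the smoothness of the responses, the number of regimes, and the operator norm of the errors. There are four results.

First, we find the weakest factors that can be counted (Theorems 1 and 2). Above the threshold in the abstract, a minimum-distance estimator selects the right number. Below a constant multiple of it, a stable linear model with $r$ factors generates exactly the same data distribution as a mixture of models with $r-1$ factors. With one old factor, as in the application of CLS, and a fixed number of regimes, allowing arbitrary Lipschitz responses does not change the order of the threshold.

Second, we give a convex relaxation that runs in polynomial time and attains the threshold, up to a logarithmic factor in its nonparametric term (Theorem 3).

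Third, we date the arrival of a new factor (Theorem 4). The rate is optimal when one factor is added and at least two regimes are allowed, apart from a minimum window length.

Fourth, we count shocks when the panel responds to their entire history through Lipschitz functions with geometrically fading memory (Theorem 5). Bounded shocks of fixed strength can be counted whenever $N,T\to\infty$. Weak shocks can be counted only down to strength $\exp(-\theta\sqrt{\log T})$, and we find the critical $\theta$. Thus a polynomially weak new factor is detectable, while a polynomially weak new shock is not, even without idiosyncratic errors.

The results are related to three literatures. In linear models, Bai and Ng (2002) count factors, Bai and Ng (2023) study weak loadings, and Bai and Ng (2007) and Hallin and Liška (2007) count shocks. Break dates are estimated by Baltagi, Kao, and Wang (2017), Bai, Han, and Shi (2020), and Duan, Bai, and Han (2023, 2025), who date a change in the loading space exactly. Koo, Wong, and Zhong (2023) separate breaks in loadings from breaks in factor variances. Urga and Wang (2022) and Barigozzi and Massacci (2022) allow a fixed number of recurring regimes. All of these models are linear within a regime.

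For large nonlinear factor models, Feng (2023) estimates the common component by local principal components and suggests reading the dimension from local eigenvalues. That analysis takes the latent variables to be i.i.d. and the errors to be conditionally independent. Dimension estimation and manifold testing from independent samples are studied by Koltchinskii (2000), Fefferman, Mitter, and Narayanan (2016), Little, Maggioni, and Rosasco (2017), and Kim, Rinaldo, and Wasserman (2019). From this work we take two ideas: uniform bounds over classes of surfaces, and lower bounds obtained by threading a surface through the sample. Here the data are dependent, the additional dimension may be vanishingly thin, and each error vector may be as long as the signal. We know of no earlier sharp threshold in this setting.

Finally, counting sources of randomness through entropy per period at fine resolution is familiar from Gaspard and Wang (1993) and Geiger and Koch (2019). Theorem 5 determines how long a sample this requires.

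Section 2 describes the model, Section 3 the estimators, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

## 2 A Nonlinear Factor Model with Structural Instabilities

### 2.1 The Data Generating Process

We observe $X_t=\chi_t+e_t\in\mathbb R^N$ for $t=1,\dots,T$. For a set $I$ of $n$ dates, $X_I$, $\chi_I$ and $e_I$ are the corresponding $n\times N$ matrices. Write $|x|_N=\|x\|/\sqrt N$ and

$$\eta_n=N^{-1/2}+n^{-1/2}.$$

Fix $\beta\ge1$, $L,M>0$, $p\in(0,1/2]$, $\alpha\in[0,p/8]$, and positive integers $k$ and $\ell$. The number of factors is at most $k$. Generic positive constants $c$ and $C$ depend only on $(\beta,L,M,p,k,\ell)$. The number of regimes $K$ and the strength $v\in(0,1]$ may vary with $N$ and $T$.

Let $b=\lceil\beta\rceil-1$. The Hölder ball $\Sigma_d$ contains the real functions on $[0,1]^d$ whose derivatives of orders $0,\dots,b$ are bounded by $L$, and whose derivatives of order $b$ are Hölder with exponent $\beta-b$ and constant $L$. Let $\mathcal H_d$ contain the maps $h:[0,1]^d\to\mathbb R^N$ such that $w'h/\sqrt N\in\Sigma_d$ for every unit vector $w$. It suffices that each coordinate of $h$ belongs to $\Sigma_d$. The class $\mathcal H_0$ consists of the vectors with $|h|_N\le L$.

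The assumptions refer to an interval $I$ of $n$ dates.

**Assumption A.** There are $h_1,\dots,h_K\in\mathcal H_r$ such that, at all but at most $\alpha n$ dates in $I$,

$$\chi_t=h_{s_t}(F_t),\qquad s_t\in\{1,\dots,K\},\quad F_t\in[0,1]^r. \qquad\square$$

The regime $s_t$ may change every period and may depend on $F_t$. It covers breaks, Markov switching, and occasionally binding constraints. The exceptional dates accommodate unbounded factors: a large cube is rescaled to $[0,1]^r$, and visits outside it are unrestricted.

**Assumption C.** $\|e_I\|_{op}\le M(\sqrt N+\sqrt n)=M\eta_n\sqrt{Nn}$. $\square$

This is the counterpart of Assumption C(vi) of CLS. The errors may be heteroskedastic, dependent in both dimensions, and dependent on the factors. Assumptions A and C concern the realized sample. We write $E_I$ for the event that both hold.

### 2.2 Identification of the Number of Factors

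Assumption A says that $r$ factors suffice. The next condition says that all are needed.

**Assumption ID.** The process $\chi_t$ is adapted to a filtration $\mathcal G_t$. There is a nonrandom $N\times r$ matrix $W$ with orthonormal columns such that $Y_t=W'\chi_t/\sqrt N$ satisfies

$$\Pr(Y_t\notin B\mid\mathcal G_{t-\ell})\ge p$$

for every $t\in I$ and every Borel set $B\subset\mathbb R^r$ of volume at most $v$. For $r=0$ there is no restriction. $\square$

In words, some $r$ cross-sectional averages cannot be confined to a set of volume $v$. Neither $W$ nor $v$ needs to be known, and stationarity is not required. A variable with finitely many values counts as a regime rather than a factor.

Suppose that the conditional density of $F_t$ is at most $\bar f$. If $\chi_t=\Lambda F_t$, the assumption holds for $v\le\det(\Lambda'\Lambda/N)^{1/2}/(2\bar f)$. With $r-1$ strong factors and one weak factor, $Nv^2$ can thus be taken to have the order of the smallest eigenvalue of $\Lambda'\Lambda$.

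If $\chi_t=h(F_t)$, suppose that $W'h/\sqrt N$ is injective, with absolute Jacobian determinant at least $\delta$, on a region of conditional probability at least $2p$. A change of variables gives Assumption ID for $v\le p\delta/\bar f$.

## 3 Estimation

### 3.1 Estimation Objective Function (Known Break Date)

When the break date is known, the following estimator is applied to each subsample. Define

$$D_d(I)=\inf\frac{\|X_S-\tilde\chi_S\|_{op}}{\sqrt{Nn}}. \tag{3.1}$$

The infimum is over sets $S\subset I$ with $|S|\ge(1-\alpha)n$ and over matrices whose rows lie in the images of $K$ members of $\mathcal H_d$. Let

$$\hat r(I)=\min\{d\le k:D_d(I)\le M\eta_n\}. \tag{3.2}$$

In all such definitions the minimum of the empty set is $k$. The distance $D_d$ is nonincreasing in $d$. It is a nonlinear analogue of the $(d+1)$-th singular value, which is the operator-norm distance to the matrices of rank $d$.

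### 3.2 A Convex Relaxation

Problem (3.1) is not convex. The relaxation covers the sample fractionally by small polynomial patches that interpolate observed rows.

Given $d$, let $m$ be the largest positive integer such that

$$m^{-\beta}\ge\eta_n\qquad\text{and}\qquad Km^d\log n\le c_*n, \tag{3.3}$$

where $c_*$ is a small constant. If no such integer exists, set $V_d(I)=0$. Otherwise put $\varepsilon_1=1/m$ and $\varepsilon_2=m^{-\beta}$, and place a grid of mesh $1/\lceil1/\varepsilon_2\rceil$ on $[0,1]^d$. Let $\phi(x)$ be the vector of the $P$ monomials of degree at most $b$. Call a date admissible if $|X_t|_N\le L+M\sqrt n$.

A *chart* $\omega$ consists of an admissible center date $t_0$, admissible anchor dates $t_1<\dots<t_\nu$, and grid points $x_1,\dots,x_\nu$ for which $\phi(x_1),\dots,\phi(x_\nu)$ are linearly independent. In particular $\nu\le P$.

A *link* $l=(\omega,t,x)$ consists of a chart, a date $t\in I$, and a grid point with $\phi(x)=\sum_ia_i(x)\phi(x_i)$ for some coefficients $a_i(x)$. With $\mathbf 1_t$ the coordinate vectors of $\mathbb R^I$, define

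$$\zeta_{l1}=\mathbf 1_t-\mathbf 1_{t_0},\qquad \zeta_{l2}=\mathbf 1_t-\sum_{i=1}^\nu a_i(x)\mathbf 1_{t_i}.$$

Choose weights $y_\omega,z_l\ge0$ subject to the following constraints, for all $\omega$ and $t$:

$$\sum_\omega y_\omega\le Km^d,\qquad \sum_xz_{\omega tx}\le y_\omega,\qquad \sum_{\omega,x}z_{\omega tx}\le1,\qquad \sum_lz_l\ge(1-\alpha)n. \tag{3.4}$$

Put $Q_j=\sum_lz_l\zeta_{lj}\zeta_{lj}'$ and

$$V_d(I)=\min_{y,z}\ \sum_{j=1}^2\left\{\|Q_j\|_{op}+\frac{\|X_I'Q_jX_I\|_{op}}{Nn\varepsilon_j^2}\right\}, \tag{3.5}$$

with value $\infty$ if (3.4) is infeasible. For a large constant $\bar V$, the estimator is $\tilde r(I)=\min\{d\le k:V_d(I)\le\bar V\}$.

The term with $j=1$ keeps the patches small, and the term with $j=2$ makes them fit. The penalties $\|Q_j\|_{op}$ prevent interpolation from amplifying the errors. Constraints (3.4) are those of the facility-location relaxation (Lin and Vitter, 1992). Paty and Cuturi (2019) use the largest eigenvalue of a displacement matrix in a similar way in optimal transport.

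### 3.3 Model Selection with Unknown Break Date

Let there be $r_a$ factors up to date $T_0$ and $r_b\ge r_a$ afterwards. As in CLS, assume $\pi T\le T_0\le(1-\pi)T$ for a known, fixed $\pi>0$. Apply (3.2) to the first and last $\lceil\pi T\rceil$ dates to obtain $\hat r_a$ and $\hat r_b$. Choose a minimum window length $1\le n_0\le\pi T$. If $\hat r_b>\hat r_a$, let

$$\hat T=\min\{t:\hat r(I)\ge\hat r_b\text{ for some interval }I\text{ ending at }t\text{ with }|I|\ge n_0\}. \tag{3.6}$$

## 4 Theory

### 4.1 Known Break Date

For $1\le r\le k$, define

$$v_r^*(n)=K\left\{N^{-1/2}+n^{-1/2}+(K/n)^{\beta/(r-1)}\right\}.$$

Here and in Theorem 3, the last term is omitted when $r=1$. The case $r=0$ needs no analysis, because both estimators are at most $r$ on $E_I$.

**Theorem 1.** *There are constants $C_0,c>0$ such that, if Assumption ID holds with $v\ge C_0v_r^*(n)$, then*

$$\Pr(E_I\cap\{\hat r(I)\ne r\})\le e^{-cn}.$$

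**Theorem 2.** *There is $c>0$ with the following property. If $N\ge r$ and $v\le c\min\{1,v_r^*(n)\}$, then $X_I$ has the same distribution under*

(i) *a linear model with $r$ factors and constant loadings, and*

(ii) *a mixture of models with $r-1$ factors.*

*Each of these models satisfies Assumption ID with strength $v$. Each satisfies Assumptions A and C almost surely, with no exceptional dates. Hence the worst-case error probability of every estimator of the number of factors is at least $1/2$.*

A weak factor can be hidden in three places. The errors can absorb amplitude $\eta_n$. A smooth surface of dimension $r-1$ that must pass through only $n/K$ points can absorb amplitude $(K/n)^{\beta/(r-1)}$. Finally, the regimes can divide the range of the factor into $K$ slices, each of which is then hidden separately.

Sharpness refers to the class defined by Assumptions A, C and ID. Further restrictions, such as i.i.d. errors or i.i.d. factors, may lower the threshold.

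For fixed $K$ and $\beta\ge(r-1)/2$, the threshold has order $\eta_n$, as it does for linear models under Assumption C. The theorems also show how much instability strong factors can tolerate.

**Corollary 1.** *Let $n=T$ and $N,T\to\infty$. Consider the models with $r-1$ or $r$ factors that satisfy Assumptions A and C almost surely and Assumption ID with strength $v$. The number of factors can be estimated uniformly consistently, for every fixed $v>0$, if and only if*

$$K=o\left(\min\{N^{1/2},\,T^{1/2},\,T^{\beta/(\beta+r-1)}\}\right).$$

The next result concerns the relaxation.

**Theorem 3.** *The constants $c_*$ and $\bar V$ can be chosen, depending only on $(\beta,L,M,p,k,\ell)$, so that the following holds. If Assumption ID holds with*

$$v\ge CK\left\{\eta_n+(K\log n/n)^{\beta/(r-1)}\right\},$$

*then $\Pr(E_I\cap\{\tilde r(I)\ne r\})\le e^{-cn}$. This remains true if each $V_d(I)$ is computed only to within an additive error of one, which takes polynomial time.*

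For fixed $K$ and $\beta>(r-1)/2$, the relaxation attains the threshold without logarithmic loss. The exponent of its running time depends on $\beta$ and $k$ and is large.

### 4.2 Unknown Break Date

Let $E^*$ be the event that Assumptions A and C hold on every interval of length at least $n_0$ lying on one side of the break, with $r_a$ factors before it and $r_b$ after it. All response functions may change at $T_0$. Define

$$n^*=(K/v)^2+K(K/v)^{(r_b-1)/\beta}.$$

**Theorem 4.** (a) *Suppose that $T\to\infty$, $\Pr(E^*)\to1$, and $r_b\ge1$. Let Assumption ID hold on each side of the break with $v\ge2C_0v^*_{r_b}(\lceil\pi T\rceil)$. Then $\Pr(\hat r_a=r_a,\hat r_b=r_b)\to1$. If $r_b>r_a$, then*

$$\hat T-T_0=O_p(n_0+n^*).$$

(b) *Let $K\ge2$, $r_b=r_a+1\le N$, $v\le c$ and $1\le n\le cn^*$. Let $T_0$ and $T_0+n$ lie in $[\pi T,(1-\pi)T]$. Some model with break date $T_0$ and some mixture of models with break date $T_0+n$ generate the same data distribution. In all these models $\Pr(E^*)=1$, and Assumption ID holds with strength $v$ on each side of the break.*

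With bounded factors, i.i.d. Gaussian errors, $\log T=O(N)$ and $M$ large enough, one may take $n_0=1$. For fixed $K$ and $v$, the dating error is then $O_p(1)$. Unlike Theorem 4 of CLS, this covers a new factor that leaves the old loadings unchanged.

### 4.3 The Number of Shocks

An additional factor might be a new state variable driven by old shocks. To count shocks, fix $\rho\in(0,1)$ and $K$. Let $\mathcal H_d^\rho$ contain the maps $H$, from sequences $u=(u_0,u_1,\dots)$ in $[0,1]^d$ to $\mathbb R^N$, such that

$$|H(u)|_N\le L,\qquad |H(u)-H(u')|_N\le L\sup_{j\ge0}\rho^j\|u_j-u_j'\|_\infty.$$

**Assumption S.** (i) For $t=1,\dots,T$, $\chi_t=H_{s_t}(u_t,u_{t-1},\dots)$, where $H_1,\dots,H_K\in\mathcal H_q^\rho$. (ii) For some nonrandom $N\times q$ matrix $W$ with orthonormal columns, $Y_t=W'\chi_t/\sqrt N$ has conditional density at most $1/v$ given $Y_1,\dots,Y_{t-1}$. $\square$

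This is a nonlinear counterpart of the generalized dynamic factor model of Forni, Hallin, Lippi, and Reichlin (2000). It need not have a finite-dimensional state, and the shocks may be serially dependent.

Let $D_d^\rho$ be the infimum of $\|X-\tilde\chi\|_{op}/\sqrt{NT}$ over common components of the form (i) with $d$ shocks. Define

$$\hat q=\min\{d\le k:D_d^\rho\le M\eta_T\},\qquad \theta_q=\sqrt{\frac{2\log(1/\rho)}{q-1}},\qquad\theta_1=\infty.$$

**Theorem 5.** *Let $N,T\to\infty$ and $1\le q\le k$.*

(a) *Suppose that Assumption S holds and that Assumption C holds on the full sample with probability tending to one. If $\sqrt Nv\to\infty$ and*

$$\limsup\frac{\log(1/v)}{\sqrt{\log T}}<\theta_q,$$

*then $\Pr(\hat q=q)\to1$.*

(b) *Suppose that $q\ge2$ and $\liminf\log(1/v)/\sqrt{\log T}>\theta_q$. Over the models satisfying Assumption S with $q-1$ or $q$ shocks, every estimator has worst-case error probability at least $1/2-o(1)$. This holds even if $K=1$ and $e=0$. If the lower limit exceeds $\sqrt2\,\theta_q$, it holds even when the shocks are i.i.d.*

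A system that remembers about $\log(1/v)$ periods can distinguish about $\exp\{c\log^2(1/v)\}$ histories at resolution $v$. If the sample is much shorter than this, no history needs to recur, and a response to old shocks can look like fresh noise.

## 5 Conclusion

Nonlinearity and regime switching both create linear factors, but neither raises the dimension of the common component. Under known bounds on smoothness, regimes, and errors, we have found the strength at which this dimension can be recovered and the accuracy with which an increase can be dated. With few old factors and few regimes, a new factor can be detected at the same order of strength as in a linear model. Attributing it to a new shock can require far more data.

The results are theoretical. They do not provide data-driven tuning or a test for changes in responses that preserve the dimension. We have not shown that $\hat q$ can be computed efficiently, and we have not re-examined the Great Recession data.

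# Appendix

## A Auxiliary Results

We use two published facts.

**Entropy bound** (Kolmogorov and Tikhomirov; see van der Vaart and Wellner, 1996, Theorem 2.7.1). For $d\ge1$ and $0<\varepsilon\le1$, the logarithm of the $\varepsilon$-covering number of $\Sigma_d$ in the supremum norm is at most $C\varepsilon^{-d/\beta}$.

**Tube bound** (Wongkew, 1993). Let $Z$ be the zero set of a nonzero polynomial of degree at most $D$ on $\mathbb R^r$. In any ball of radius $R$, the points within distance $\varepsilon\le R$ of $Z$ have volume at most $C(r,D)\varepsilon R^{r-1}$.

**Lemma 1.** *Suppose that Assumption ID holds. Let $\mathcal B$ be a nonrandom family of Borel sets of volume at most $v$, with $\log|\mathcal B|\le pn/(16\ell)$. With probability at least $1-e^{-pn/(16\ell)}$, every $B\in\mathcal B$ satisfies $\#\{t\in I:Y_t\notin B\}>pn/2$.*

**Proof.** Fix $B$ and let $\xi_t$ be the indicator of $Y_t\notin B$. Then

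$$\mathbb E[e^{-\xi_t}\mid\mathcal G_{t-\ell}]\le1-p(1-e^{-1})\le e^{-5p/8}.$$

Iterate this within each residue class modulo $\ell$, and combine the classes by Hölder's inequality. This gives $\mathbb E\exp(-\sum_t\xi_t/\ell)\le e^{-5pn/(8\ell)}$. By Markov's inequality, $\Pr(\sum_t\xi_t\le pn/2)\le e^{-pn/(8\ell)}$. Sum over $\mathcal B$. $\square$

The next inequality is due to Dereziński and Warmuth (2017).

**Lemma 2.** *Let $\Phi$ have $\nu$ linearly independent columns, and let $\Pi$ be the projection on their span. Draw a set $S$ of $\nu$ rows with probability $\det(\Phi_S)^2/\det(\Phi'\Phi)$. For every vector $f$,*

$$\mathbb E\|f-\Phi\Phi_S^{-1}f_S\|^2\le(\nu+1)\|f-\Pi f\|^2.$$

**Proof.** The probabilities sum to one by the Cauchy–Binet formula. The residual vanishes on $S$. At $t\notin S$ it equals $\pm\det([\Phi,f]_{S\cup\{t\}})/\det\Phi_S$. Each set of $\nu+1$ rows arises as $S\cup\{t\}$ in at most $\nu+1$ ways. A second use of Cauchy–Binet bounds the expectation by

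$$(\nu+1)\frac{\det([\Phi,f]'[\Phi,f])}{\det(\Phi'\Phi)}=(\nu+1)\|f-\Pi f\|^2.\qquad\square$$

## B Proofs of Results in Section 4

**Proof of Theorem 1.** On $E_I$ the true common component is a candidate in (3.1). Deleting rows cannot increase the operator norm, so $D_r(I)\le M\eta_n$ and $\hat r(I)\le r$.

Let $d=r-1$ and $\varepsilon=c_1v/K$, with $c_1\le1$ chosen below. For $h\in\mathcal H_d$, the map $W'h/\sqrt N$ belongs to $(\Sigma_d)^r$. Take an $\varepsilon$-net of $(\Sigma_d)^r$, in the supremum of the Euclidean norm, consisting of members of that class. Let $\mathcal B$ contain the closed $2\varepsilon$-neighborhoods of all unions of $K$ images of net elements.

Each net element is $C$-Lipschitz, so its image is covered by $C\varepsilon^{-d}$ balls of radius $\varepsilon$. Every $B\in\mathcal B$ therefore has volume at most $CK\varepsilon^{-d}\varepsilon^r=Cc_1v$. Choose $c_1$ so that this is at most $v$.

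If $d\ge1$, then $\varepsilon\ge c_1C_0(K/n)^{\beta/d}$, and the entropy bound gives

$$\log|\mathcal B|\le CK\varepsilon^{-d/\beta}\le C(c_1C_0)^{-d/\beta}n.$$

If $d=0$, then $\varepsilon\ge c_1C_0/\sqrt n$, and $K\le\sqrt n/C_0$ because $v\le1$. Hence $\log|\mathcal B|\le CK/\varepsilon\le Cn/(c_1C_0^2)$. In both cases Lemma 1 applies once $C_0$ is large.

On the event of that lemma, consider any candidate $(S,\tilde\chi_S)$ with $d$ factors. At more than $pn/2$ dates, $Y_t$ is farther than $\varepsilon$ from all $K$ projected surfaces of the candidate. At least $pn/4$ of these dates lie in $S$. Since $W$ has $r$ orthonormal columns,

$$r\|\chi_S-\tilde\chi_S\|_{op}^2\ge\|(\chi_S-\tilde\chi_S)W\|_F^2\ge Nnp\varepsilon^2/4.$$

If $E_I$ also holds, then $D_d(I)\ge\varepsilon\sqrt{p/(4r)}-M\eta_n$. Because $\varepsilon\ge c_1C_0\eta_n$, this exceeds $M\eta_n$ for large $C_0$. Monotonicity in $d$ gives $\hat r(I)\ge r$. $\square$

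**Proof of Theorem 2.** Let $d=r-1$ and $\mu=\min\{1,L/(2\sqrt r)\}$. Let $\delta=c_0\min\{1,v_r^*(n)\}$ for a small constant $c_0\le\mu$. Choose an $N\times d$ matrix $\Lambda$ and a vector $\gamma$ such that $(\Lambda,\gamma)/\sqrt N$ has orthonormal columns. The data will be

$$X_t=\mu\Lambda f_t+\delta\gamma g_t,\qquad g_t=\frac{s_t-1/2+U_t}{K}. \tag{B.1}$$

The $U_t$ are i.i.d. uniform on $[-1/2,1/2]$ and independent of the process $(s_t,f_t)$. In both cases below, $(f_t,g_t)\in[0,1]^r$ has conditional density at most $2^r$ given the past.

Model (i) takes $(f_t,g_t)$ as its factors and sets $e=0$. Its response function belongs to $\mathcal H_r$. The vector $Y_t=(\mu f_t,\delta g_t)$ has conditional density at most $2^r/(\mu^d\delta)$. Thus Assumption ID holds whenever $v\le\mu^d\delta/2^{r+1}$.

The models in (ii) take $f_t$ as their factors. With $W=\Lambda/\sqrt N$ they have $Y_t=\mu f_t$, so they satisfy Assumption ID for the same $v$. It remains to construct their responses and errors.

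*Case 1: $d=0$ or $\eta_n\ge(K/n)^{\beta/d}$.* Here $\delta/K\le2c_0\eta_n$. Draw $(s_t,f_t)$ i.i.d. uniform and set

$$h_j(f)=\mu\Lambda f+\delta\gamma(j-1/2)/K,\qquad e_t=\delta\gamma U_t/K.$$

Each $h_j$ belongs to $\mathcal H_d$, even with $L/2$ in place of $L$. On any $n'\le n$ of the dates, the error matrix has operator norm at most

$$c_0\eta_n\sqrt{Nn'}\le c_0(\sqrt N+\sqrt{n'}). \tag{B.2}$$

Assumption C holds if $c_0\le M$.

*Case 2: $d\ge1$ and $\eta_n<(K/n)^{\beta/d}$.* Divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil(2n/K)^{1/d}\rceil$. There are $Km^d\ge2n$ pairs consisting of a regime and a cube. Draw $(s_t,\Delta_t)$ from these pairs uniformly without replacement. Draw $f_t$ uniformly from the cube concentric with $\Delta_t$ that has half its side length. At least half of the pairs are always unused, so the conditional density of $(f_t,g_t)$ is at most

$$\frac{2}{Km^d}\,(2m)^dK=2^r.$$

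Fix a smooth function with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. Let $\psi_\Delta$ be its rescaling to the cube $\Delta$. Independently of $(s_t,f_t)$, draw a table of i.i.d. variables $U_{j\Delta}$, uniform on $[-1/2,1/2]$. Each table defines a model with $e=0$ and

$$h_j(f)=\mu\Lambda f+\frac{\delta\gamma}{K}\Big\{j-\tfrac12+\sum_\Delta U_{j\Delta}\psi_\Delta(f)\Big\}.$$

The bumps have disjoint supports, so the Hölder norm of the sum is at most $Cm^\beta$. Moreover $\delta/K\le\min\{c_0,2c_0(K/n)^{\beta/d}\}$, which implies $\delta m^\beta/K\le Cc_0$. Hence $h_j\in\mathcal H_d$ for small $c_0$.

No pair is drawn twice. After averaging over the table, the variables $U_{s_t\Delta_t}$ are therefore i.i.d. uniform and independent of the process $(s_t,f_t)$. The mixture has exactly the distribution (B.1). $\square$

**Proof of Corollary 1.** The condition on $K$ is equivalent to $v_r^*(T)\to0$. For $K\le T$, $v_r^*(T)$ is nondecreasing in $r$, so Theorem 1 gives sufficiency. If $v_r^*(T)$ is bounded away from zero along a subsequence, Theorem 2 applies along it for a small fixed $v$. $\square$

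**Proof of Theorem 3.** Steps 1 and 2 bound $V_r$ from above. Steps 3 to 5 bound $V_d$ from below for $d<r$.

*Step 1: a feasible point.* Suppose that $E_I$ holds, $d=r$, and (3.3) has a solution. The nonexceptional dates are admissible, because $|\chi_t|_N\le L$ and $|e_t|_N\le M\eta_n\sqrt n\le M\sqrt n$. Partition them into at most $Km^d$ cells, according to $s_t$ and the cube of side $1/m$ containing $F_t$. Let $x_t$ be a grid point nearest to $F_t$.

Within a cell, form the matrix with rows $\phi(x_t)'$, and let $\Phi$ be a maximal linearly independent set of its columns. Draw anchors as in Lemma 2, attach to each its point $x_t$, and independently draw a center uniformly from the cell. Let $y_\omega$ be the probability of the resulting chart.

The anchor rows span all rows in the cell, so $(\omega,t,x_t)$ is a link for every date $t$ in that cell. Give this link weight $y_\omega$, and give all other links weight zero. These weights satisfy (3.4).

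*Step 2: its value.* Let $\mathsf M_1$ take residuals from the mean within each cell. Let $\mathsf M_2$ take residuals from the regression on $\phi(x_t)$ within each cell. Both set the exceptional coordinates to zero, and both are orthogonal projections. Direct calculation gives $Q_1=2\mathsf M_1$, and Lemma 2 gives $Q_2\preceq(P+1)\mathsf M_2$.

Fix a unit vector $w$. Within a cell, $w'\chi_t/\sqrt N=f(F_t)$ for some $f\in\Sigma_d$. These values are within $C\varepsilon_1$ of a constant. They are also within $C\varepsilon_2$ of a polynomial in $x_t$ of degree at most $b$. Indeed, $|f(F_t)-f(x_t)|\le C\varepsilon_2$, and the Taylor remainder about the center of the cube is at most $Cm^{-\beta}$.

Thus $\|\mathsf M_j\chi_Iw\|^2\le CNn\varepsilon_j^2$. Also $\|e_Iw\|^2\le M^2Nn\varepsilon_j^2$, because $\eta_n\le\varepsilon_2\le\varepsilon_1$. It follows that $V_r(I)$ is bounded by a constant that does not depend on $c_*$. Choose $\bar V\ge1$ so that $V_r(I)\le\bar V-1$.

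*Step 3: good links.* Now let $d<r$. The condition on $v$, with $v\le1$, gives $K\eta_n\le1/C$ and hence $K\log n\le n/C$. For large $C$, (3.3) therefore has a solution and $n\ge2$. Maximality of $m$ yields

$$\varepsilon_2\le C'\{\eta_n+(K\log n/n)^{\beta/(r-1)}\}, \tag{B.3}$$

where $C'$ depends on $c_*$.

Suppose that $E_I$ holds and $V_d(I)\le\bar V+1$, and take minimizing weights. Let $Y=\chi_IW/\sqrt N$. For $j=1,2$,

$$\sum_lz_l\|Y'\zeta_{lj}\|^2=\operatorname{tr}(Y'Q_jY)\le\frac{2r}{N}\left(\|X_I'Q_jX_I\|_{op}+\|Q_j\|_{op}\|e_I\|_{op}^2\right)\le Cn\varepsilon_j^2.$$

Call a link good if $\|Y'\zeta_{lj}\|\le C_2\varepsilon_j$ for both $j$. For large $C_2$, the other links have total weight at most $pn/8$. Let $g_t\in[0,1]$ be the weight of the good links with date $t$. Then $\sum_tg_t\ge(1-p/4)n$.

*Step 4: rounding.* Draw $R=\lceil Km^d\log(4/p)\rceil$ charts independently, with probabilities proportional to $y_\omega$. By (3.4), each draw has a good link to $t$ with probability at least $g_t/(Km^d)$. The probability that none does is at most

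$$(p/4)^{g_t}\le1-g_t+p/4.$$

Summing over $t$ shows that some $R$ charts have good links to all but at most $pn/2$ dates.

*Step 5: a nonrandom family of small sets.* For a chart, choose $\nu$ monomials whose matrix of values at $x_1,\dots,x_\nu$ is invertible, by a rule depending only on these points. Solving this linear system expresses each $a_i(x)$ as a polynomial of degree at most $b$. The determinant has absolute value at least $\lceil1/\varepsilon_2\rceil^{-bP}$, and $1/\varepsilon_2\le\sqrt n$. By Cramer's rule, $\sum_i|a_i(x)|\le n^{C_3}$ on $[0,1]^d$.

At admissible dates, $\|Y_t\|\le L+2M\sqrt n$. Round $Y_{t_0},\dots,Y_{t_\nu}$ to points $\bar Y_0,\dots,\bar Y_\nu$ in a fixed $\varepsilon_2n^{-C_3}$-net of this ball. Put $\Psi(x)=\sum_{i\ge1}a_i(x)\bar Y_i$. If the chart has a good link to $t$, then $Y_t$ belongs to

$$\{\xi\in\mathbb R^r:\|\xi-\bar Y_0\|\le(C_2+1)\varepsilon_1,\ \operatorname{dist}(\xi,\Psi(\mathbb R^d))\le(C_2+1)\varepsilon_2\}. \tag{B.4}$$

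This set is determined by boundedly many grid points and net points. It therefore ranges over a nonrandom family of size at most $n^C$.

Since $d<r$, there is $D$ depending only on $b$ and $k$ such that $\binom{D+r}{r}>\binom{bD+d}{d}$. Composition with $\Psi$ maps polynomials of degree at most $D$ on $\mathbb R^r$ linearly to polynomials of degree at most $bD$ on $\mathbb R^d$. It has a nontrivial kernel, so some nonzero polynomial of degree at most $D$ vanishes on $\Psi(\mathbb R^d)$. By the tube bound, (B.4) has volume at most $C\varepsilon_2m^{-(r-1)}$.

Let $\mathcal B$ contain all unions of $R$ such sets. By (3.3), $\log|\mathcal B|\le CKm^d\log n\le Cc_*n$. Choose $c_*$ so that this is at most $pn/(16\ell)$. Each union has volume at most $CK\varepsilon_2m^{d-r+1}\le CK\varepsilon_2$. By (B.3), this is at most $v$ when the constant in the theorem is large.

Step 4 produced a member of $\mathcal B$ that misses at most $pn/2$ of the $Y_t$. By Lemma 1, this has probability at most $e^{-pn/(16\ell)}$. Sum over $d<r$. The factor $k$ can be absorbed in the exponent, since the condition on $v$ forces $n$ to exceed any given constant when $C$ is large.

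Thus, on $E_I$ and outside an event of probability $e^{-cn}$, we have $V_r\le\bar V-1$ and $V_d>\bar V+1$ for all $d<r$. Additive accuracy one suffices. There are $n^{O(1)}$ charts and links, and (3.5) minimizes a sum of largest eigenvalues over a bounded polytope. The ellipsoid method achieves this accuracy in polynomial time (Grötschel, Lovász, and Schrijver, 1988). $\square$

**Proof of Theorem 4.** (a) The condition on $v$ implies $K\le\lceil\pi T\rceil$, so the threshold is nondecreasing in the number of factors. Theorem 1, applied to the two end intervals, gives consistency of $\hat r_a$ and $\hat r_b$.

Suppose that both are correct, $r_b>r_a$, and $E^*$ holds. Every interval in (3.6) that ends by $T_0$ has $\hat r(I)\le r_a$, so $\hat T>T_0$. The final interval shows that $\hat T\le T$.

Take $n=n_0+\lceil Bn^*\rceil$, where $B$ is large. By the definition of $n^*$, the terms of $C_0v_{r_b}^*(n)$ that involve $n$ sum to at most $v/2$. The remaining term is at most $v/2$ by assumption. If $T_0+n>T$, then $\hat T\le T_0+n$ trivially. Otherwise Theorem 1, applied to $(T_0,T_0+n]$, gives the same bound outside an event of probability $e^{-cn}\le e^{-cB}$. Since $B$ is arbitrary, the rate follows.

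(b) On $(T_0,T_0+n]$, use the construction of Theorem 2 with $r=r_b$ and $K-1\ge K/2$ regimes. Its condition on $v$ follows from $v\le c$ and $n\le cn^*$ when $c$ is small. Up to $T_0$, set $X_t=\mu\Lambda f_t$. After $T_0+n$, set $X_t=\mu\Lambda f_t+\delta\gamma g_t$. In both outer segments the factors are i.i.d. uniform.

Representation (i) of the middle segment gives break date $T_0$. Representation (ii) gives break date $T_0+n$, with $K$ pre-break regimes in total. Assumption ID holds as before, and (B.2) gives Assumption C on every interval. $\square$

**Proof of Theorem 5.** Write $d=q-1$ and $\lambda=\log(1/\rho)$. Constants may now also depend on $\rho$ and $K$.

*Part (a).* Assumption C implies $\hat q\le q$. Let $\varepsilon=c_1v/K$ for a small constant $c_1<\min\{1,L\}$. The hypotheses give $\eta_T/\varepsilon\to0$. If Assumption C holds and $\hat q<q$, there is a common component $\tilde\chi$ with $d$ shocks such that $\|\chi-\tilde\chi\|_{op}\le3M\eta_T\sqrt{NT}$. For large $N$ and $T$, the vectors $\tilde Y_t=W'\tilde\chi_t/\sqrt N$ then satisfy

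$$\sum_t\|Y_t-\tilde Y_t\|^2\le qT\varepsilon^2. \tag{B.5}$$

We approximate all possible paths $\tilde Y$ by a finite nonrandom set. Let $J=\min\{j:L\rho^j\le\varepsilon\}$, and put $n_j=\lceil\log_2(L\rho^j/\varepsilon)\rceil$ for $j<J$. Replace the shock at lag $j<J$ by the lower corner of its dyadic cube of side $2^{-n_j}$. Replace shocks at longer lags by zero. This changes $\tilde Y_t$ by at most $\varepsilon$.

The regime and the rounded shocks take at most $S_\varepsilon=K\prod_{j<J}2^{dn_j}$ values, and

$$\log S_\varepsilon\le\log K+d\sum_{j<J}\{\log(2L/\varepsilon)-j\lambda\}\le\frac{d\log^2(1/\varepsilon)}{2\lambda}+C\{1+\log(1/\varepsilon)\}.$$

By the condition on $v$, eventually $S_\varepsilon\le T^{1-\kappa}$ for some $\kappa>0$.

Round the output at each of these values to an $\varepsilon$-net of the ball of radius $L$ in $\mathbb R^q$. The rounded path is within $2\varepsilon$ of $\tilde Y_t$ at every date. Dyadic cubes are nested, so this path is determined by the table of outputs, the $T$ regimes, and the finest cubes of at most $T+J$ shocks. The number of rounded paths is at most

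$$(C/\varepsilon)^{qS_\varepsilon}K^T(C/\varepsilon)^{d(T+J)}.$$

By (B.5), $(Y_1,\dots,Y_T)$ lies within distance $(\sqrt q+2)\varepsilon\sqrt T$ of one of them. A ball of this radius in $\mathbb R^{qT}$ has volume at most $(C\varepsilon)^{qT}$. The joint density of the $Y_t$ is at most $v^{-T}$. The probability in question is therefore at most

$$(C/\varepsilon)^{qS_\varepsilon+dJ}(CK\varepsilon/v)^T=e^{o(T)}(Cc_1)^T.$$

The last constant $C$ does not depend on $c_1$, so this tends to zero for small $c_1$.

*Part (b).* Assumption S weakens as $v$ decreases. It therefore suffices to take $v=\exp(-\theta\sqrt{\log T})$ with fixed $\theta>\theta_q$. Choose $\mu,\Lambda,\gamma$ as in the proof of Theorem 2 with $r=q$, and put $\delta=2^qv/\mu^d$. For large $T$, $\delta\le\mu$. The data will be

$$X_t=\chi_t=\mu\Lambda u_t+\delta\gamma g_t,\qquad u_t\in[0,1]^d,\quad g_t\in[0,1].$$

*Step 1: states.* Let $J$ be the largest integer with $L\rho^{J-1}\ge4J\delta$. For $0\le j<J$, let $m_j=\lfloor L\rho^j/(4J\delta)\rfloor$. Then $J\sim\log(1/\delta)/\lambda$ and $m_j\ge\rho^{j-J+1}/2$. Consequently

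$$\tau_T:=\prod_{j=1}^{J-1}2^qm_j^{-d}\le\exp\{-d\lambda J^2/2+O(J)\}=T^{-(\theta/\theta_q)^2+o(1)}. \tag{B.6}$$

Let $A$ contain the points of $[0,1]$ that, for every $j<J$, are at distance at least $1/(4Jm_j)$ from all multiples of $1/m_j$. Each $j$ removes length $1/(2J)$, so $A$ has length at least $1/2$.

For $u\in A^d$, let $[u]_j$ be the grid cube of side $1/m_j$ containing $u$. Define the state

$$\sigma_t=([u_t]_0,[u_{t-1}]_1,\dots,[u_{t-J+1}]_{J-1}).$$

Its last $J-1$ entries will be called its history.

*Step 2: shocks that avoid repeated states.* For $t\le0$, draw $u_t$ independently and uniformly from $A^d$. Put $\bar n=\lfloor2^{-q}m_0^d\rfloor$. At $t\ge1$, suppose that the current history has occurred at most $\bar n$ times among dates $1,\dots,t-1$. Then draw $u_t$ uniformly from those points of $A^d$ that produce a new state. Otherwise declare a failure and draw $u_t$ uniformly from $A^d$.

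The excluded volume is at most $2^{-q}$, while $A^d$ has volume at least $2^{1-q}$. Thus the conditional density of $u_t$ is always at most $2^q$.

Given the shocks up to $t-J$, the history at $t$ takes any specified value with probability at most $\tau_T$. A failure requires $R=\lceil\bar n/J\rceil$ dates in one residue class modulo $J$ to share a history. By (B.6), eventually $\tau_T\le T^{-1-\kappa}$ for some $\kappa>0$. Since $R\to\infty$,

$$\Pr(\text{failure})\le T^R\tau_T^{R-1}\le T^{1-\kappa(R-1)}\to0.$$

*Step 3: two explanations of the data.* In the first model, $g_t$ is i.i.d. uniform and independent of $u$. The $q$ shocks are $(u_t,g_t)$. The vector $Y_t=(\mu u_t,\delta g_t)$ has conditional density at most $2^q/(\mu^d\delta)=1/v$, so Assumption S holds.

For the second explanation, independently draw a table $G$ of i.i.d. uniform variables indexed by states, and put $g_t=G(\sigma_t)$. Fix the table. If two sequences in $A^d$ have states that differ at lag $j$, their distance in the metric $\sup_i\rho^i\|u_i-u_i'\|_\infty$ is at least

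$$\rho^j/(2Jm_j)\ge2\delta/L.$$

Hence $\delta G(\sigma)$ is $L/2$-Lipschitz on such sequences. By McShane's extension theorem and truncation, it extends to all sequences, with the same constant and with values in $[0,\delta]$. The resulting response belongs to $\mathcal H_d^\rho$. The vector $Y_t=\mu u_t$ has conditional density at most $2^q/\mu^d\le1/v$. Thus each table gives a model satisfying Assumption S with $q-1$ shocks.

Conditional on a path of $u$ with distinct states, averaging over the table makes $g_1,\dots,g_T$ i.i.d. uniform. The total variation distance between the first model and the mixture is therefore at most the probability of failure. This proves the first assertion.

*Step 4: independent shocks.* Draw all $u_t$ independently and uniformly from $A^d$. For $s<t$, the equality $\sigma_s=\sigma_t$ requires each $u_{t-j}$ to lie in the cube $[u_{s-j}]_j$ of an earlier shock. Revealing the shocks in time order bounds its probability by $\tau_T$. Some state is repeated with probability at most $T^2\tau_T$, which tends to zero by (B.6) if $\theta>\sqrt2\,\theta_q$. Step 3 then applies unchanged. $\square$
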